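# A short proof of the error bound for perturbation multi-dividing ontology learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Zhou bounded the risk of perturbation multi-dividing ontology learning by means of Wasserstein duality and Rademacher complexities. This paper gives a direct proof whose only imported result is Hoeffding's lemma. One of the four error terms disappears, and the constant 24 becomes 6. We also show that the transport identity from which the original argument starts must be read as a hypothesis, since the bound is false without it. With a modified first error term, our proof applies to every bounded loss.

**Keywords:** Ontology, multi-dividing ontology learning, perturbation, covering number, bounded differences.

**2020 MSC:** 68Q32, 68T05.

## 1. Introduction

In multi-dividing ontology learning, the vertices of an ontology graph fall into $k$ ordered rates, and a score function is trained to respect this order. In the perturbed version, the first vertex of each compared pair may be moved within a prescribed neighborhood. Gao and Zhou [5, Theorems 4.1 and 4.2] bounded the resulting expected risk by the unperturbed empirical risk plus four terms $\chi_1,\dots,\chi_4$.

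Their proof, the only one of this result that we know, belongs to the minimax approach. Lee and Raginsky [7] bounded worst-case risks over Wasserstein balls, and Tu et al. [11] applied that method to adversarial learning. Mo et al. [10] studied adversarial bipartite ranking, where there are two rates. The argument of [5] enlarges the risk to a Wasserstein worst-case risk, invokes strong duality, localizes the dual multiplier, splits the deviation between the two samples, and estimates two Rademacher complexities.

Other authors work with the perturbed loss itself, for instance Liu et al. [8] for pointwise losses and Wen et al. [13] for metric learning. For averages over several samples, the customary route reduces to sums of independent terms and then symmetrizes, as in Clémençon et al. [2].

Our proof needs no duality, reduction to independent sums, symmetrization, or union bound over pairs of rates. The bounded differences inequality, applied to the whole sample, controls both the mean and the fluctuation of one random variable. The data-dependent Lipschitz constant enters only afterwards. Thus no estimate has to be uniform in a multiplier, which is what produces $\chi_4$ in [5].

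The ingredients are known. Uniform covers pass to perturbed losses (see, e.g., Deng et al. [3, Section 4.2]). Agarwal et al. [1] applied McDiarmid's inequality [9] to two-sample ranking averages. Chaining in this form is due to Dudley [4], and its use in the uniform norm without symmetrization can be found in Vershynin [12, Section 8.2]. We include proofs of both the concentration and the chaining estimates.

Two points about the statement in [5] need care. Its equality sign is a misprint for "$\le$", as the end of its proof shows. Also, it rests on the identity [5, (3.1)], which is presented there as automatic but can fail. We prove the bound, with the original $\chi_1$, for every function satisfying that identity. Example 5.1 shows that the unrestricted statement is false, and we prove a corrected version for that case as well.

Section 2 fixes the setting, Section 3 contains two lemmas, and Section 4 proves the theorems. Section 5 discusses the transport identity.

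## 2. Setting

This section recalls the model of [5].

### 2.1. Standard multi-dividing ontology learning

For $1\le a\le k$, let $\mathcal D^a$ be a distribution on the set $V^a\subseteq\mathbb R^d$ of vertices of rate $a$. The sample $S$ consists of independent vertices $v_i^a\sim\mathcal D^a$, $1\le i\le n_a$, where $n_a\ge1$. We write $\sum_{a<b}$ for the sum over $1\le a<b\le k$. For a bounded measurable function $h$ on $V^a\times V^b$, put
$$
P^{a,b}h=\mathbb E_{v\sim\mathcal D^a,\,w\sim\mathcal D^b}\,h(v,w),\qquad
\widehat P^{a,b}h=\frac1{n_an_b}\sum_{i=1}^{n_a}\sum_{j=1}^{n_b}h(v_i^a,v_j^b).
$$

Let $\mathcal F$ be a space of ontology functions and $l$ a loss. Define $g_f^{a,b}(v,w)=l(f,v,w)$ on $V^a\times V^b$, and $\mathcal G^{a,b}=\{g_f^{a,b}:f\in\mathcal F\}$. As in [5], these functions take values in $[0,M^{a,b}]$. The empirical risk is
$$
\widehat R_{l,S}(f)=\sum_{a<b}\widehat P^{a,b}g_f^{a,b}.
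$$

### 2.2. Perturbation multi-dividing ontology learning

Let $\mathcal B\subseteq\mathbb R^d$ be nonempty, closed, convex and symmetric. Let $d_V$ be a translation invariant metric, and put $\rho_{\mathcal B}=\sup_{v\in\mathcal B}d_V(v,0)$. A perturbed vertex keeps its rate, so the neighborhood of $v\in V^a$ is $N(v)=(v+\mathcal B)\cap V^a$. Every $u\in N(v)$ satisfies $d_V(u,v)\le\rho_{\mathcal B}$. Write
$$
\widetilde g(v,w)=\sup_{u\in N(v)}g(u,w).
$$
The expected and empirical perturbation risks are
$$
R^{per}_{l,\mathcal D}(f,\mathcal B)=\sum_{a<b}P^{a,b}\widetilde g_f^{a,b},\qquad
\widehat R^{per}_{l,S}(f,\mathcal B)=\sum_{a<b}\widehat P^{a,b}\widetilde g_f^{a,b}.
$$
As these definitions require, $g_f^{a,b}$ and $\widetilde g_f^{a,b}$ are taken to be measurable. The further assumptions of semicontinuity and finite diameter in [5] will not be used.

## 3. Preliminaries

We first define the quantities in the bound, and then prove the two lemmas.

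### 3.1. Concepts and remarks

**Lipschitz constants.** For $g=g_f^{a,b}$, let $\lambda_f^{a,b}$ be the least $\lambda\ge0$ such that
$$
\frac1{n_b}\sum_{j=1}^{n_b}\big[g(u,v_j^b)-g(v_i^a,v_j^b)\big]\le\lambda\,d_V(u,v_i^a)
\quad\text{for all } i\le n_a,\ u\in V^a. \tag{3.1}
$$
This is the constant $\lambda^{a*,b}$ of [5]. Indeed, the function $\Phi(\lambda)$ used there is an average of nonnegative suprema, and it vanishes exactly when (3.1) holds.

Similarly, let $\lambda_f^{a,b}(v,w)$ be the least constant $\lambda\ge0$ in the assumption [5, (3.5)], namely
$$
g(u,w)-g(v,w)\le\lambda\,d_V(u,v)\quad\text{for all }u\in V^a. \tag{3.2}
$$
If no finite constant exists, any bound containing it is read as $+\infty$.

**The transport identity.** The identity [5, (3.1)] expresses the perturbation risk as an ordinary risk in which each $\mathcal D^a$ is replaced by a pushforward. Explicitly, $f$ satisfies it if there are measurable maps $\Psi^{a,b}:V^a\to V^a$, depending on $f$, with $\Psi^{a,b}(v)\in N(v)$ and
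$$
R^{per}_{l,\mathcal D}(f,\mathcal B)=\sum_{a<b}\mathbb E_{v\sim\mathcal D^a,\,w\sim\mathcal D^b}\;l\big(f,\Psi^{a,b}(v),w\big). \tag{T}
$$

**Entropy.** With $\mathcal N$ denoting the covering number, the entropy integral of [5] is
$$
\mathcal C(\mathcal H)=\int_0^\infty\sqrt{\log\mathcal N(\mathcal H,\|\cdot\|_\infty,r/2)}\,dr.
$$
An $r$-net of $\mathcal H$ is a subset of $\mathcal H$ within uniform distance $r$ of every member. Let $K(\mathcal H,r)$ be the least size of an $r$-net, and put $J(\mathcal H)=\int_0^\infty\sqrt{\log K(\mathcal H,r)}\,dr$.

Choosing one member of $\mathcal H$ from each ball of a minimal $r/2$-cover gives an $r$-net. An $L$-Lipschitz map $A$ sends $r$-nets to $Lr$-nets. Hence
$$
J(\mathcal H)\le\mathcal C(\mathcal H),\qquad J(A(\mathcal H))\le L\,J(\mathcal H). \tag{3.3}
$$

### 3.2. Two intermediate results

Hoeffding's lemma [6] states that a centered random variable $Y$ with values in an interval of length $c$ satisfies $\mathbb Ee^{tY}\le e^{t^2c^2/8}$ for all real $t$.

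**Lemma 3.1** (McDiarmid [9]). *Let $Z$ be a measurable function of finitely many independent variables. Suppose that changing the $i$-th variable changes $Z$ by at most $c_i$. Then*
$$
\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{t^2\|c\|_2^2/8}\qquad(t\in\mathbb R),
$$
*and $Z\le\mathbb EZ+\|c\|_2\sqrt{\log(1/\delta)/2}$ with probability at least $1-\delta$.*

*Proof.* Reveal the variables one at a time. Given the past, the $i$-th increment of the conditional expectation of $Z$ is centered and, by independence, lies in an interval of length $c_i$. Applying Hoeffding's lemma to each increment gives the first claim. Markov's inequality, optimized over $t>0$, gives the second. □

Put $X^{a,b}(h)=P^{a,b}h-\widehat P^{a,b}h$. This is linear in $h$ and has mean zero. Also put
$$
\sigma_{a,b}=\sqrt{\frac1{n_a}+\frac1{n_b}}\le\frac1{\sqrt{n_a}}+\frac1{\sqrt{n_b}}.
$$

**Lemma 3.2.** *If $\mathcal H$ is a nonempty class of measurable functions $V^a\times V^b\to[0,M]$ with $J(\mathcal H)<\infty$, then*
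$$
\mathbb E\sup_{h\in\mathcal H}X^{a,b}(h)\le6\,\sigma_{a,b}\,J(\mathcal H).
$$

*Proof.* We drop the indices of $X$ and $\sigma$. If $\|h\|_\infty\le r$, changing a vertex of rate $a$ or $b$ changes $X(h)$ by at most $2r/n_a$ or $2r/n_b$, respectively. Lemma 3.1 gives $\mathbb Ee^{tX(h)}\le e^{t^2r^2\sigma^2/2}$. For $m$ such functions, Jensen's inequality therefore yields
$$
\mathbb E\max_{s\le m}X(h_s)\le\inf_{t>0}\frac1t\log\big(me^{t^2r^2\sigma^2/2}\big)=r\sigma\sqrt{2\log m}. \tag{3.4}
$$

Let $r_j=2^{-j}M$, let $T_j$ be a smallest $r_j$-net, and put $e_j=\mathbb E\max_{T_j}X$. The net $T_0$ has one element, so $e_0=0$. Each member of $T_j$ is a member of $T_{j-1}$ plus a function of norm at most $r_{j-1}=4(r_j-r_{j+1})$. Applying (3.4) to these $|T_j|$ differences gives
$$
e_j-e_{j-1}\le r_{j-1}\sigma\sqrt{2\log|T_j|}\le4\sqrt2\,\sigma\int_{r_{j+1}}^{r_j}\sqrt{\log K(\mathcal H,r)}\,dr.
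$$
Summing shows that $e_j\le6\sigma J(\mathcal H)$ for all $j$. Finally, $0\le\sup_{\mathcal H}X-\max_{T_j}X\le2r_j\to0$, so the supremum is measurable and obeys the same bound. □

## 4. Main result and proof

The error terms of [5] are
$$
\chi_1=\sum_{a<b}\lambda_f^{a,b}\rho_{\mathcal B},\qquad
\chi_2=\sum_{a<b}24\,\mathcal C(\mathcal G^{a,b})\Big(\frac1{\sqrt{n_a}}+\frac1{\sqrt{n_b}}\Big),
$$
$$
\chi_3=\sum_{a<b}M^{a,b}\bigg(\sqrt{\frac{\log(1/\delta)}{2n_a}}+\sqrt{\frac{\log(1/\delta)}{2n_b}}\bigg),\qquad
\chi_4=\sum_{a<b}\frac{24}{n_a}\Theta^{a,b}_{\rho_{\mathcal B}}D(V^a).
$$
Here $D(V^a)$ is the diameter of $V^a$, and $\Theta^{a,b}_{\rho_{\mathcal B}}$ is the length of an interval of dual multipliers in $[0,M^{a,b}/\rho_{\mathcal B}]$. Our proof uses only that $\chi_4\ge0$. We also define
$$
\chi_1'=\sum_{a<b}\frac{\rho_{\mathcal B}}{n_an_b}\sum_{i=1}^{n_a}\sum_{j=1}^{n_b}\lambda_f^{a,b}(v_i^a,v_j^b).
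$$

**Theorem 4.1.** *Let $0<\delta<1$. With probability at least $1-\delta$, the following statements hold simultaneously.*

*(i) Every $f\in\mathcal F$ satisfying (T) obeys*
$$
R^{per}_{l,\mathcal D}(f,\mathcal B)\le\widehat R_{l,S}(f)+\chi_1+\tfrac14\chi_2+\chi_3\le\widehat R_{l,S}(f)+\sum_{i=1}^4\chi_i.
$$

*(ii) Every $f\in\mathcal F$ obeys the same inequalities with $\chi_1'$ in place of $\chi_1$.*

*Proof of Theorem 4.1.* We may assume that $\chi_2<\infty$. Consider
$$
Z=\sum_{a<b}\ \sup_{g\in\mathcal G^{a,b}}X^{a,b}(\widetilde g).
$$
The map $g\mapsto\widetilde g$ is 1-Lipschitz in the uniform norm. By (3.3) and Lemma 3.2,
$$
\mathbb EZ\le\sum_{a<b}6\,\sigma_{a,b}\,J(\mathcal G^{a,b})\le\tfrac14\chi_2.
$$

The $(a,b)$ summand of $Z$ has difference bounds $M^{a,b}/n_a$ at vertices of rate $a$, $M^{a,b}/n_b$ at vertices of rate $b$, and zero elsewhere. This vector of bounds has Euclidean norm $M^{a,b}\sigma_{a,b}$. By the triangle inequality, Lemma 3.1 applies to $Z$ with $\|c\|_2\le\sum_{a<b}M^{a,b}\sigma_{a,b}$. Thus, with probability at least $1-\delta$,
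$$
R^{per}_{l,\mathcal D}(f,\mathcal B)-\widehat R^{per}_{l,S}(f,\mathcal B)\le Z\le\tfrac14\chi_2+\chi_3\qquad\text{for all }f\in\mathcal F. \tag{4.1}
$$
It remains to compare the two empirical risks. Write $g=g_f^{a,b}$.

For (ii), inequality (3.2) gives $\widetilde g(v,w)\le g(v,w)+\lambda_f^{a,b}(v,w)\rho_{\mathcal B}$. Averaging over the sample and summing over $a<b$ yields $\widehat R^{per}_{l,S}(f,\mathcal B)\le\widehat R_{l,S}(f)+\chi_1'$.

For (i), identity (T) says that the nonnegative functions $\widetilde g(v,w)-g(\Psi^{a,b}(v),w)$ have mean zero. Almost surely they vanish at all sample pairs, and then for every $i$,
$$
\frac1{n_b}\sum_j\widetilde g(v_i^a,v_j^b)\le\sup_{u\in N(v_i^a)}\frac1{n_b}\sum_jg(u,v_j^b). \tag{4.2}
$$
One null set serves for all $f$ satisfying (T), because both sides are continuous in $g$ and every subset of the totally bounded class $\mathcal G^{a,b}$ is separable. By (3.1), the right side of (4.2) is at most $\frac1{n_b}\sum_jg(v_i^a,v_j^b)+\lambda_f^{a,b}\rho_{\mathcal B}$. Averaging over $i$ and summing over $a<b$ yields $\widehat R^{per}_{l,S}(f,\mathcal B)\le\widehat R_{l,S}(f)+\chi_1$.

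Both statements now follow from (4.1). □

The second theorem of [5] passes from the loss classes to the ontology function space.

**Theorem 4.2.** *Suppose that $\|g_f^{a,b}-g_{f'}^{a,b}\|_\infty\le L\|f-f'\|_\infty$ for all $f,f'\in\mathcal F$ and $a<b$. Then Theorem 4.1 holds as stated, and also with each $\mathcal C(\mathcal G^{a,b})$ replaced by $L\,\mathcal C(\mathcal F)$.*

*Proof of Theorem 4.2.* The preceding proof uses $\mathcal C(\mathcal G^{a,b})$ only as an upper bound for $J(\mathcal G^{a,b})$. By (3.3), $J(\mathcal G^{a,b})\le LJ(\mathcal F)\le L\,\mathcal C(\mathcal F)$. □

## 5. Conclusion, discussion, and open problem

The bound of Gao and Zhou follows from the deviation inequality (4.1) and a comparison of two empirical averages. Since all pairs of rates are handled by the single variable $Z$, the confidence level is $1-\delta$ with no factor depending on $k$ inside the logarithm.

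For the usual ranking losses, (T) need not be checked. Suppose that $l(f,v,w)=\phi(f(v)-f(w))$ with $\phi$ nonincreasing, as for the hinge, ramp, logistic and exponential losses. Given $u_1,\dots,u_{n_b}\in N(v_i^a)$, let $u$ be one with the smallest score. Then $g(u_j,v_j^b)\le g(u,v_j^b)$ for every $j$, which proves (4.2). So for these losses, part (i) holds for all $f\in\mathcal F$.

For a general loss, the worst perturbation of $v^a$ depends on $v^b$. The perturbed vertex is then not independent of $v^b$, although [5, (3.1)] treats it as independent. The following example shows that this affects the theorem itself.

**Example 5.1.** Let $k=2$, $V^1=\mathcal B=[-1,1]$ and $V^2=\{3,5\}$, with the usual metric. Let $\mathcal D^1$ be the point mass at $0$, and let $\mathcal D^2$ be uniform. Take $\mathcal F=\{f\}$ with $f(v)=-v$, and the squared ranking loss
$$
l(f,v,w)=\big(4-f(v)+f(w)\big)^2=(v-s)^2,\qquad s=w-4\in\{-1,1\}.
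$$
The boundedness, semicontinuity and Lipschitz assumptions of [5] all hold, with $M^{1,2}=4$ and $\rho_{\mathcal B}=1$. We have $R^{per}_{l,\mathcal D}(f,\mathcal B)=4$ and $\widehat R_{l,S}(f)=1$.

Let $\bar s$ be the sample mean of $s$. The left side of (3.1) equals $u^2-2u\bar s$, so $\chi_1=1+2|\bar s|$. Moreover, $\chi_2=0$ and $\chi_4\le192/n_1$. For fixed $\delta$, as $n_1,n_2\to\infty$,
$$
\widehat R_{l,S}(f)+\sum_{i=1}^4\chi_i\longrightarrow2\qquad\text{in probability}.
$$
Hence, without (T), the bound printed in [5] can fail with probability tending to one. In the same example $\chi_1'=3$, so $\widehat R_{l,S}(f)+\chi_1'=4$ and part (ii) is asymptotically exact.

Finally, Gao and Zhou ask about heterogeneous ontology data. If the sample vertices are independent but have different laws, our proof applies unchanged with $\mathcal D^a$ defined as the average of the laws of $v_1^a,\dots,v_{n_a}^a$. Independence is used in Lemma 3.1, and we leave open the case of samples that are dependent along the edges of the ontology graph.
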